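# Stackelberg production in stages: How to produce when the output is reinvested?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stackelberg production game of Schlicher, Musegaas and Blok, a leader spreads resources over facilities and a follower bombs them. We ask what the leader should do when the surviving output is the input of a next stage, and the follower has one stock of bombs for all stages. The seried-balanced strategies that solve the one-stage game can then lose a factor exponential in the number of stages. We replace them by tapered strategies, which depend on a single shadow price for bombs. The best tapered strategy is exactly optimal for three classes of games. In every game, it secures at least what any strategy could secure against twice as many bombs, and the factor two is sharp. It is found by a one-dimensional search with linear time per step, whereas computing the value of a general game is NP-hard.

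## 1 Introduction

Military production seldom takes a single step. Ore becomes steel, steel becomes machine tools, and machine tools are used to make more of both. An opponent with a limited stock of bombs must decide which of these steps to strike, and whatever he destroys early is missing later. In this paper, we investigate how a government should spread its production in such a setting.

Our starting point is the game of Schlicher, Musegaas and Blok (2020). A leader divides her resources among facilities that differ in productivity and vulnerability. A follower sees the division and destroys as much output as he can. Those authors prove that a *seried-balanced* strategy is optimal: use only the most productive facilities, and load them so that a bomb does the same damage at each. We put several of these games in series. The stages may be tiers of a supply chain, or periods of a war between which facilities are repaired and output is reinvested. The leader commits to a plan for all stages, and the follower divides one budget over them.

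We show that seriedness survives and balancedness does not. The follower cannot strike every stage with full force, so the leader also cares about her output after light attacks. Our main contribution is a class of *tapered* strategies that resolves this trade-off. Among the best facilities of a stage, the damage per bomb decays exponentially, at a rate common to all stages. These facilities may be followed by a balanced block. With one stage, only that block remains.

We prove that the best tapered strategy is exactly optimal in the following cases, where a *shelter* is a facility that cannot be destroyed.

- Facilities are equally vulnerable, the follower can destroy exactly $k$ of them, unit costs are concave in a facility's rank, and each stage is repeated at least $k$ times (Theorem 3(a)).
- Under similar assumptions, each stage has a shelter and at most $k$ other facilities. The stages may all differ, and their number is arbitrary (Theorem 3(b)).
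- One stage with a shelter, arbitrary distinct production rates and coprime integer destruction quantities is repeated many times, against an integer budget that grows proportionally (Theorem 4). For real data, the ratio to the optimum tends to one.

For all games we prove a sharp guarantee in terms of a doubled budget (Theorem 2). We also show that the general problem is NP-hard but has an approximation scheme (Theorem 6).

The related literature falls into two streams. The first studies allocation under attack. Closest to us are Schlicher et al. (2020) and its journal version, Musegaas, Schlicher and Blok (2022), which adds protective resources. Both treat one stage, and we know of no earlier solution for several. Bier, Nagaraj and Abhichandani (2005) allocate protection, rather than production, over components in series. Bertsimas, Nasrabadi and Orlin (2016) and Matuschke et al. (2017) commit to a network flow before an attack, but their flow is conserved rather than multiplied by production rates.

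The second stream asks when given distributions can be coupled to have a constant sum, a property called joint mixability. Wang and Wang (2016) settle this for monotone densities. On the integers, Pebody (2018) treats three decreasing distributions, and Lovász and Sauermann (2019) treat any number of identical truncated geometric ones. Perchet, Rigollet and Le Gouic (2022) use joint mixability to solve Blotto games. Like them, we first find an attack that meets the budget on average, and then couple its parts so that it always does.

The model also describes civilian multi-tier manufacturing, with the follower representing a bounded total of yield losses.

Section 2 defines the game. Sections 3 and 4 treat the follower and the leader, and Section 5 concludes. All proofs are in the appendix.

## 2 The multi-stage Stackelberg production game

There are $T$ stages. Stage $t$ has $n_t$ facilities, with *production rates* $p_{t1}\ge\dots\ge p_{tn_t}>0$ and *destruction quantities* $a_{ti}>0$. We allow $a_{tn_t}=\infty$, in which case the last facility is a *shelter*. All other destruction quantities are finite. When output is reinvested, a shelter with rate 1 models resources held in reserve.

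The leader starts with one unit of resources. Her strategy $x$ specifies for each stage an *allocation* $x_t\ge0$ with $\sum_i x_{ti}\le1$. Here $x_{ti}$ is the fraction of the input of stage $t$ that goes to facility $i$.

The follower has $R>0$ destructive resources, where $R<\sum_i a_{ti}$ for every $t$. After seeing $x$, he chooses $y$ with $0\le y_{ti}\le a_{ti}$ and $\sum_{t,i}y_{ti}\le R$. The final production is

$$\mathscr P(x,y)=\prod_{t=1}^T\ \sum_{i=1}^{n_t}p_{ti}x_{ti}\Big(1-\frac{y_{ti}}{a_{ti}}\Big).$$

We write $\mathscr P(x)=\min_y\mathscr P(x,y)$ and $V=\max_x\mathscr P(x)$. The value against another budget $R'$ is denoted by $V(R')$. For $T=1$ without a shelter, this is the original game. When discussing a single stage, we drop the index $t$.

The following game serves as our running example.

**Example 1.** Let $T=7$ and $R=2$, and let every stage have $p=(6,3,2)$ and $a=(1,1,1)$. The optimal one-stage allocation is $(\frac16,\frac13,\frac12)$, under which each facility yields one unit per unit of stage input. If the leader uses it throughout, and the follower destroys one facility in each of two stages, the final production is $2^2\cdot3^5=972$. △

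## 3 Optimal strategy for the follower

The *survival curve* of an allocation $x$ of one stage is

$$f_x(r)=\min\Big\{\sum_i p_ix_i\Big(1-\frac{y_i}{a_i}\Big)\ \Big|\ 0\le y_i\le a_i,\ \sum_i y_i\le r\Big\},\qquad r\ge0.$$

By Theorem 1 of Schlicher et al. (2020), the minimum is attained by destroying facilities in non-increasing order of their *destruction ratios* $p_ix_i/a_i$. A shelter has ratio zero. Thus $f_x$ is non-increasing, piecewise linear and convex, and

$$\mathscr P(x)=\min\Big\{\prod_t f_{x_t}(r_t)\ \Big|\ r_t\ge0,\ \sum_t r_t\le R\Big\}.\tag{1}$$

**Theorem 1.** *Against any $x$, the follower has an optimal strategy that attacks each stage in non-increasing order of destruction ratios, and has $0<y_{ti}<a_{ti}$ for at most one pair $(t,i)$.*

**Example 2.** In Example 1, the follower need only compare two attacks: one facility in each of two stages, or two facilities in one stage. The latter is better and leaves $3^6=729$. A stage that uses fewer than three facilities can be wiped out. Hence no strategy that is balanced in every stage secures more than 729. △

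## 4 Optimal strategy for the leader

We proceed in three steps.

- We determine which survival curves a stage can secure (Section 4.1).
- We select a one-parameter family of strategies and compute what they guarantee (Section 4.2).
- We construct random attacks showing that the leader cannot do better (Section 4.3).

Section 4.4 then deals with computation.

### 4.1 Reducing to the class of seried strategies

For a single stage, put

$$b_i=a_1+\dots+a_{i-1},\qquad B=b_{n+1},\qquad m_i=\frac1{p_i}-\frac1{p_{i-1}},$$

with $b_1=0$ and $m_1=1/p_1$. So $b_i$ is the budget needed to destroy all facilities ranked above $i$, and $m_i\ge0$ is the increase in unit cost at facility $i$.

**Definition 1.** A function $g:[0,\infty)\to[0,\infty)$ is *admissible* if it is convex and non-increasing, and $g(B)=0$ in case $B<\infty$. Its *cost* is $C(g)=\sum_{i=1}^n m_i\,g(b_i)$.

Every survival curve is admissible. The next lemma shows that an admissible curve can be secured precisely when its cost is at most one. Its second part is a form of the greedy rule of Edmonds (1970).

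**Lemma 1.** *(i) Every allocation $x$ satisfies $C(f_x)\le1$.*

*(ii) Let $g\neq0$ be admissible, and read $g(b_{n+1})$ as $0$. Then*

$$x_i=\frac{g(b_i)-g(b_{i+1})}{p_i\,C(g)}\tag{2}$$

*is an allocation, its destruction ratios are non-increasing in $i$, and $f_x\ge g/C(g)$.*

Applying (ii) to the survival curves of an optimal strategy gives the following.

**Corollary 1.** *Some optimal strategy has non-increasing destruction ratios in every stage. In particular, it is seried: apart from shelters, each stage uses an initial segment of its facilities.*

**Example 3.** In our game, Lemma 1(i) reads $f_x(0)+f_x(1)+f_x(2)\le6$. The balanced allocation has values $(3,2,1)$. The allocation $(\frac47,\frac27,\frac17)$ has values $(\frac{32}7,\frac87,\frac27)$, so it gives up output under attack for output in undisturbed stages. △

### 4.2 The class of tapered strategies

Suppose that every stage secures a multiple of $e^{-\theta r}$ on $[0,R]$, with the same $\theta\ge0$. The resulting bound on (1) does not depend on how the follower splits his budget. We therefore look for the cheapest admissible curve above such an exponential.

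Let $\sigma^0=1/(B-R)$, which is zero for a stage with a shelter. For $\sigma\ge\sigma^0$, define

$$g_{\theta,\sigma}(r)=\begin{cases}\max\{e^{\theta(R-r)},\ 1+\sigma(R-r)\}&\text{if } r\le R,\\[2pt] \max\{0,\ 1+\sigma(R-r)\}&\text{if } r>R.\end{cases}$$

Its slopes to the left and right of $R$ are $-\max\{\theta,\sigma\}$ and $-\sigma$, so it is convex and hence admissible. Put $\Lambda(\theta)=\min_{\sigma\ge\sigma^0}C(g_{\theta,\sigma})$.

**Definition 2.** The *tapered strategy* $x(\theta)$ uses in each stage the allocation (2) for $g_{\theta,\sigma}$, where $\sigma$ is the smallest minimizer for that stage.

Destruction ratios decay where the exponential branch is active, and they are equal where the linear branch is active. Without shelters, $x(0)$ uses an optimal seried-balanced allocation in each stage, and $1/\Lambda(0)$ is the one-stage value. Define

$$\Phi(\theta)=\theta(T-1)R-\sum_t\ln\Lambda_t(\theta).$$

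**Lemma 2.** *(i) $\Lambda(\theta)$ is the least cost of an admissible curve that is at least $e^{\theta(R-r)}$ on $[0,R]$.*

*(ii) $\Phi$ is concave and attains its maximum on $[0,\infty)$.*

*(iii) $\mathscr P(x(\theta))\ge e^{\Phi(\theta)}$.*

Fix a maximizer $\theta^*$. We call $x^*=x(\theta^*)$ the *best tapered strategy*, and we write $L=e^{\Phi(\theta^*)}$.

We call a game *sheltered* if every stage has a shelter and $b_{tn_t}\le R$. In that case $\sigma=0$ in every stage, and

$$L=\max_{\theta\ge0}\ \frac{e^{-\theta R}}{\prod_t\sum_i m_{ti}e^{-\theta b_{ti}}}.\tag{3}$$

The strategy then has a simple reading. Imagine that each destructible facility $j$ fails independently with probability $e^{-\theta^*a_j}$. The share of planned output assigned to facility $i$ is the probability that it is the most productive one left.

**Example 4.** In our game $\sigma=1$, and with $u=e^\theta$ we have $\Lambda=(\max\{u^2,3\}+\max\{u,2\}+1)/6$. Varying the number of stages gives the following table.

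| $T$ | $e^{\theta^*}$ | Allocation | Destruction ratios | $L$ | Best balanced |
|---|---|---|---|---|---|
| 1 | 1 | $(\frac16,\frac13,\frac12)$ | $1:1:1$ | $1$ | $1$ |
| 3 | 2 | $(\frac27,\frac27,\frac37)$ | $2:1:1$ | $3456/343\approx10.1$ | $9$ |
| 7 | 4 | $(\frac47,\frac27,\frac17)$ | $12:3:1$ | $2^{31}/7^7\approx2607.6$ | $729$ |

For any $T\ge2$, the choice $u=T$ gives $L\ge6^T/(eT)^2$, while balanced strategies secure at most $3^{T-1}$. The loss from balancing is thus exponential in $T$. △

### 4.3 Reducing to the class of tapered strategies

To bound $V$ from above, we let the follower draw the size of his attack on each stage at random. This is only a proof device, since some realization does at least as well as the average. Condition (a) below is modelled on the optimality condition for log-optimal portfolios (Bell and Cover, 1980).

**Definition 3.** A *certificate* consists of finitely supported distributions of random variables $X_1,\dots,X_T\in[0,R]$ such that

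(a) $\mathbb E\big[f_{x_t}(X_t)\,e^{-\theta^*(R-X_t)}\big]\le1/\Lambda_t(\theta^*)$ for every stage $t$ and every allocation $x_t$;

(b) $\sum_t\mathbb EX_t\le R$, with equality if $\theta^*>0$.

**Lemma 3.** *(i) If a certificate can be coupled so that $\sum_tX_t\le R'$ always holds, then $V(R')\le L$.*

*(ii) Every game has a certificate.*

*(iii) In a sheltered game, $\Pr(X_t=b_{ti})\propto m_{ti}e^{-\theta^*b_{ti}}$ defines a certificate.*

For $T=1$, this gives $V=L$, which is the solution of Schlicher et al. (2020). For general $T$, a simple coupling gives a guarantee without any assumption on the data.

**Theorem 2.** *In every game,*

$$V(2R)\le L\le\mathscr P(x^*)\le V(R).$$

*For every $c\in[1,2)$, the ratio $V(cR)/\mathscr P(x^*)$ is unbounded over games with three stages.*

Exact optimality follows whenever the coupling can stay within the budget $R$. Our tool is the next lemma, of which Pebody (2018) proved the case $M=3$.

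**Lemma 4.** *Let $k$ be a positive integer. Any $M$ distributions on $\{0,\dots,k\}$ that have non-increasing probabilities, and whose means sum to $k$, can be coupled so that the variables always sum to $k$.*

**Theorem 3.** *The best tapered strategy is optimal, and $V=L$, in each of the following cases.*

*(a) For each stage $t$ there is a positive integer $k_t$ such that all its finite destruction quantities equal $R/k_t$ and at least $k_t$ stages, including $t$, have the same data. Moreover, $m_{t2}\ge m_{t3}\ge\dots\ge m_{tn_t}$.*

*(b) The game is sheltered, all finite destruction quantities equal $R/k$ for one positive integer $k$, and $m_{t1}\ge m_{t2}\ge\dots\ge m_{tn_t}$ for every $t$.*

The conditions on $m$ say that the unit cost $1/p_i$ is concave in $i$. They hold, for instance, if $p_i\propto i^{-\gamma}$ with $0\le\gamma\le1$. Case (a) requires no shelter.

**Example 5.** Our game falls under case (a), so $V=2^{31}/7^7$. A certificate gives probabilities $\frac{16}{21},\frac4{21},\frac1{21}$ to $0,1,2$. To realize it, the follower spends both bombs on one random stage with probability $\frac13$, and otherwise spends one bomb on each of two random stages.

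If instead $T=3$ and facility 3 is a shelter, then case (b) and (3) give $V=(6/\kappa)^3$, where $\kappa=\min_{0<q\le1}(1+q+q^2)/q^{2/3}\approx2.7551$. This is the constant in the cap set bound of Ellenberg and Gijswijt (2017), the setting in which Pebody's coupling problem arose. △

For long wars with a shelter, we can drop both equal vulnerability and concavity.

**Theorem 4.** *Fix a stage with $n\ge2$ facilities, strictly decreasing production rates and a shelter. Repeat it $T$ times, and let $T\to\infty$ with $R/T\to\beta$, where $0<\beta<p_n\sum_im_ib_i$.*

*(i) The ratio $\mathscr P(x^*)/V$ tends to $1$.*

*(ii) If $a_1,\dots,a_{n-1}$ are integers with greatest common divisor $1$ and $R$ is an integer, then $\mathscr P(x^*)=V=L$ for all large $T$.*

Part (i) compares the productions themselves, so it is stronger than equality of their exponential growth rates.

### 4.4 Algorithm for finding the best tapered strategy

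Since $\Phi$ is concave, a ternary search suffices. Let $H=\sum_t\ln\big(p_{t1}\Lambda_t(0)\big)$.

> **Algorithm 1.** *Input:* a game and an accuracy $\varepsilon>0$.
>
> 1. Set $I:=[0,H/R]$.
> 2. While $I$ is longer than $\varepsilon/(TR)$, evaluate $\Phi$ at the two trisection points of $I$, and delete the outer third next to a point with the smaller value.
> 3. Return $x(\theta)$ for any $\theta\in I$.

We count arithmetic operations, exponentials and logarithms as single operations.

**Theorem 5.** *Algorithm 1 returns a strategy $x$ with $\mathscr P(x)\ge e^{-\varepsilon}L$ in $O\big(\log(2+TH/\varepsilon)\sum_tn_t\big)$ operations.*

The last theorem explains why exact results such as Theorems 3 and 4 need assumptions, and what can be done without them.

**Theorem 6.** *Let the data be rational.*

*(i) Computing $V$ to a given number of binary digits is NP-hard, even with two facilities per stage and no shelters.*

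*(ii) A strategy with $\mathscr P(x)\ge(1-\varepsilon)V$ can be found in a number of operations polynomial in the input length and $1/\varepsilon$.*

## 5 Conclusions

We studied Stackelberg production games in series, attacked from a common budget. The leader should still favour her most productive facilities, but balancing them can be exponentially costly. Tapering them according to one shadow price is exactly optimal in the games of Theorems 3 and 4(ii), and it never costs more than a doubling of the opponent's arsenal would.

We see three directions for further research. First, we have no explicit solution for short chains without shelters, even with equal destruction quantities, and our hardness proof does not cover that case. Second, our leader fixes her fractions in advance, and one could let her revise them after observing the damage. Third, one could replace the chain by a network in which a stage assembles several inputs.

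## References

Bell, R. M., & Cover, T. M. (1980). Competitive optimality of logarithmic investment. *Mathematics of Operations Research, 5*, 161–166.

Bertsimas, D., Nasrabadi, E., & Orlin, J. B. (2016). On the power of randomization in network interdiction. *Operations Research Letters, 44*, 114–120.

Bier, V. M., Nagaraj, A., & Abhichandani, V. (2005). Protection of simple series and parallel systems with components of different values. *Reliability Engineering and System Safety, 87*, 315–323.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 69–87.

Ellenberg, J. S., & Gijswijt, D. (2017). On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression. *Annals of Mathematics, 185*, 339–343.

Ibarra, O. H., & Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM, 22*, 463–468.

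Lovász, L. M., & Sauermann, L. (2019). A lower bound for the $k$-multicolored sum-free problem in $\mathbb Z_m^n$. *Proceedings of the London Mathematical Society, 119*, 55–103.

Matuschke, J., McCormick, S. T., Oriolo, G., Peis, B., & Skutella, M. (2017). Protection of flows under targeted attacks. *Operations Research Letters, 45*, 53–59.

Musegaas, M., Schlicher, L., & Blok, H. (2022). Stackelberg production-protection games: Defending crop production against intentional attacks. *European Journal of Operational Research, 297*, 102–119.

Pebody, L. (2018). Proof of a conjecture of Kleinberg-Sawin-Speyer. *Discrete Analysis*. arXiv:1608.05740.

Perchet, V., Rigollet, P., & Le Gouic, T. (2022). An algorithmic solution to the Blotto game using multi-marginal couplings. arXiv:2202.07318.

Schlicher, L., Musegaas, M., & Blok, H. (2020). Finding optimal Stackelberg production strategies: How to produce in times of war? arXiv preprint.

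Wang, B., & Wang, R. (2016). Joint mixability. *Mathematics of Operations Research, 41*, 808–826.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML*, 928–936.

## Appendix

We use the following fact twice. For every admissible $g$ there is a $\sigma\ge\sigma^0$ with

$$g(r)\ge g(R)\big(1+\sigma(R-r)\big)\qquad\text{for all }r\ge0.\tag{4}$$

This is trivial if $g(R)=0$. Otherwise take a supporting line at $R$. Monotonicity gives $\sigma\ge0$, and if $B<\infty$, evaluating (4) at $B$ gives $\sigma\ge1/(B-R)$.

### Proof of Theorem 1

Take an optimal attack that follows the stated order within each stage, so that each stage has at most one partly attacked facility. Suppose two stages have one, and move an amount $\delta$ from one of these facilities to the other. The production becomes a non-negative constant times $(v-s\delta)(v'+s'\delta)$, with $s,s'\ge0$.

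This is concave in $\delta$, so it is minimized at an end of the bounded interval of feasible $\delta$. There, one of the two facilities is untouched or fully destroyed, and the order is still respected. Repeating this step proves the theorem. ∎

### Proof of Lemma 1

(i) Destroying facilities $1,\dots,i-1$ shows that $f_x(b_i)\le\sum_{j\ge i}p_jx_j$. Since $\sum_{i\le j}m_i=1/p_j$,

$$C(f_x)\le\sum_im_i\sum_{j\ge i}p_jx_j=\sum_jx_j\le1.$$

(ii) Note that $C(g)\ge m_1g(0)>0$. Let $z_i=g(b_i)-g(b_{i+1})\ge0$. Then $\sum_{j\ge i}z_j=g(b_i)$, and the same summation gives $\sum_jz_j/p_j=C(g)$. So $\sum_jx_j=1$. By convexity, $z_i/a_i$ is non-increasing in $i$.

Take an attack $y$ of total size at most $r$, and let $Y_i=y_1+\dots+y_{i-1}$. Then $Y_i\le b_i$ and $Y_{i+1}\le b_{i+1}$. Comparing the chords of $g$ over $[Y_i,Y_{i+1}]$ and $[b_i,b_{i+1}]$ yields

$$z_i\,y_i/a_i\le g(Y_i)-g(Y_{i+1}).$$

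This is also true for a shelter, where the left side is zero. Summing over $i$ gives $\sum_iz_i(1-y_i/a_i)\ge g(Y_{n+1})\ge g(r)$. ∎

### Proof of Lemma 2

(i) The minimum defining $\Lambda$ exists, because $C(g_{\theta,\sigma})\ge m_1(1+\sigma R)$. Let $g$ be admissible and at least $e^{\theta(R-r)}$ on $[0,R]$. Then $g(R)\ge1$, so (4) and $g\ge0$ give $g\ge g_{\theta,\sigma}$ for some $\sigma\ge\sigma^0$. Hence $C(g)\ge\Lambda(\theta)$.

(ii) Let $g_0,g_1$ be cheapest curves for $\theta_0,\theta_1$, with costs $c_0,c_1$, and let $0<s<1$. The admissible curve

$$c_0^{1-s}c_1^s\big((1-s)g_0/c_0+s\,g_1/c_1\big)$$

has cost $c_0^{1-s}c_1^s$. By the AM–GM inequality, it is at least $g_0^{1-s}g_1^s$. So (i) shows that $\ln\Lambda$ is convex, and $\Phi$ is concave.

Part (i) also gives $\Lambda(\theta)\le\Lambda(\theta+\delta)\le e^{\delta R}\Lambda(\theta)$ for $\delta\ge0$, so $\Phi$ is $TR$-Lipschitz. Finally, $\Lambda_t(\theta)\ge e^{\theta R}/p_{t1}$, whence

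$$\Phi(\theta)\le\Phi(0)+H-\theta R,\tag{5}$$

with $H$ as in Section 4.4. Thus the maximum is attained in $[0,H/R]$.

(iii) If $\sum_tr_t\le R$, then Lemma 1(ii) bounds the product in (1) from below by $\prod_te^{\theta(R-r_t)}/\Lambda_t(\theta)\ge e^{\Phi(\theta)}$. ∎

### Proof of Lemma 3

(i) Fix any strategy $x$, and allow $\ln0=-\infty$. By (a) and Jensen's inequality,

$$\mathbb E\ln f_{x_t}(X_t)\le\theta^*(R-\mathbb EX_t)-\ln\Lambda_t(\theta^*).$$

Summing and using (b) gives $\mathbb E\ln\prod_tf_{x_t}(X_t)\le\ln L$. So some realization of the coupling holds $x$ to at most $L$, and it uses at most $R'$ resources.

(ii) The proof has three steps.

**Step 1: First-order conditions.** Write $\lambda_t(\theta,\sigma_t)=C_t(g_{\theta,\sigma_t})$. Let $\sigma_t^*$ be the parameters of $x^*$, and let $\lambda_t^*=\Lambda_t(\theta^*)$. For $\theta<0$ we have $\lambda_t(\theta,\sigma_t)=\lambda_t(0,\sigma_t)$. Hence $(\theta^*,\sigma^*)$ minimizes $\sum_t\ln\lambda_t-\theta(T-1)R$ over all real $\theta$ and all $\sigma_t\ge\sigma_t^0$. As $v-1\ge\ln v$, it also minimizes

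$$G(\theta,\sigma)=\sum_t\lambda_t(\theta,\sigma_t)/\lambda_t^*-\theta(T-1)R.$$

Each $g_{\theta,\sigma_t}(b_{ti})$ is a maximum of smooth convex functions of $(\theta,\sigma_t)$. Its subgradients are the convex combinations of the gradients of the active branches.

By the optimality condition for the convex function $G$, we can therefore split each $m_{ti}$ over the active branches so that (6) and (7) below hold. Here $\alpha_{ti}$ is the weight on the exponential branch, $\ell_{ti}$ is the weight on the linear branch, and the remainder is on the zero branch. If $b_{ti}=R$, the term is constant and we take $\ell_{ti}=m_{ti}$.

$$\sum_t\frac1{\lambda_t^*}\sum_i\alpha_{ti}\,e^{\theta^*(R-b_{ti})}(R-b_{ti})=(T-1)R,\tag{6}$$

$$\eta_t:=\sum_i\ell_{ti}(R-b_{ti})\ge0,\qquad\eta_t(\sigma_t^*-\sigma_t^0)=0.\tag{7}$$

**Step 2: The distributions.** Put $w_t=\sum_i\ell_{ti}+\sigma_t^0\eta_t\ge0$. Since only active branches carry weight, (7) gives

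$$\lambda_t^*=\sum_i\alpha_{ti}e^{\theta^*(R-b_{ti})}+w_t.$$

Let $X_t=b_{ti}$ with probability $\alpha_{ti}e^{\theta^*(R-b_{ti})}/\lambda_t^*$ for each $b_{ti}<R$, and let $X_t=R$ with probability $w_t/\lambda_t^*$. Then (6) says that $\sum_t\mathbb EX_t=R$, which gives (b).

For a survival curve $f$ of stage $t$, (4) and $\eta_t\ge0$ give $\sum_i\ell_{ti}f(b_{ti})\ge w_tf(R)$. Hence

$$\lambda_t^*\,\mathbb E\big[f(X_t)e^{-\theta^*(R-X_t)}\big]=\sum_i\alpha_{ti}f(b_{ti})+w_tf(R)\le C_t(f)\le1,$$

which is (a).

**Step 3: A property needed for Theorem 3.** The weights can be chosen so that

$$\alpha_{tj}>0\text{ and }i<j\quad\Longrightarrow\quad\alpha_{ti}=m_{ti}.\tag{8}$$

Let $h(r)=e^{\theta^*(R-r)}-1-\sigma_t^*(R-r)$, so that $h(R)=0$. If $\alpha_{tj}>0$, then $b_{tj}<R$ and $h(b_{tj})\ge0$. For $\theta^*>0$, strict convexity gives $h(b_{ti})>0$ for all $i<j$. Only the exponential branch is active at these points, and (8) follows.

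For $\theta^*=0$, a positive $\alpha_{tj}$ forces $\sigma_t^*=0$, and both branches are active on all of $[0,R)$. Conditions (6) and (7) then depend on the split only through $\sum_i\alpha_{ti}(R-b_{ti})$. We refill the $\alpha_{ti}$ in order of increasing $i$ while keeping this sum fixed.

(iii) In a sheltered game, $\Lambda_t(\theta)=\sum_im_{ti}e^{\theta(R-b_{ti})}$. So (a) is Lemma 1(i), and (b) is the optimality condition for $\theta^*$, because $\Phi'(\theta^*)=\sum_t\mathbb EX_t-R$. ∎

### Proof of Theorem 2

We use a standard rearrangement argument. Suppose two finitely supported variables each range over an interval of length at most $R$, and couple them in opposite order. Between any two outcomes they move in opposite directions, so their sum also ranges over an interval of length at most $R$.

By induction, a certificate can be coupled so that $\sum_tX_t$ has this property. Its mean is at most $R$, so it never exceeds $2R$. Lemmas 2 and 3 now give the inequalities.

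For sharpness, choose $1<R<2/c$ and a large $K$. Stages 1 and 2 have $p=(K,1)$ and $a=(1,\infty)$. Stage 3 has $p=(2,1)$ and $a=(R,\infty)$. This game is sheltered, and

$$\Lambda_1=\Lambda_2\ge e^{\theta R}\max\{K^{-1},e^{-\theta}\}\ge e^{\theta R/2}K^{R/2-1},\qquad\Lambda_3\ge e^{\theta R}/2.$$

So $L\le2K^{2-R}$. Destroying the first facility of stage 3 holds $x^*$ to exactly $L$.

Now let the leader split evenly in stages 1 and 2 and use only the shelter in stage 3. With budget $cR$, the follower spends at most $cR/2<1$ on one of the first two stages. Hence $V(cR)\ge K(1-cR/2)/4$. Since $R>1$, the ratio is unbounded as $K\to\infty$. ∎

### Proof of Lemma 4

Let $X_1,\dots,X_M$ have the given distributions, and let $D$ be the set of non-negative integer vectors of length $M$ with sum $k$. The tuples of marginals of distributions on $D$ form a polytope. By separation, it suffices to prove the following: if functions $\varphi_t$ satisfy $\sum_t\varphi_t(r_t)\ge0$ on $D$, then $\sum_t\mathbb E\varphi_t(X_t)\ge0$.

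**Step 1: Choosing a slope.** For real $s$, let $c_t(s)$ be the least average of $\varphi_t(r)+sr$ over a segment $\{0,\dots,j\}$ with $j\le k$. Let $J_t(s)$ be the set of minimizing $j$. We have $J_t(s)=\{k\}$ for very negative $s$, and $J_t(s)=\{0\}$ for large $s$.

The sets $\{s:\sum_t\max J_t(s)\ge k\}$ and $\{s:\sum_t\min J_t(s)\le k\}$ are thus non-empty. They are closed and cover $\mathbb R$, so we can fix an $s$ in both. Switch from $\min J_t(s)$ to $\max J_t(s)$ one index at a time. After relabelling, this gives $j_t\in J_t(s)$ with

$$\sum_{t\ge2}j_t\le k\le\sum_{t\ge1}j_t.$$

**Step 2: A random point of $D$.** Let $d=\sum_tj_t-k$. Then $0\le d\le j_1$, and $d\le\sum_{t\ge2}j_t$ because $j_1\le k$. For $t\ge2$, choose integers $0\le d_t\le j_t$ with sum $d$.

We use the coupling of uniform distributions in Pebody (2018, Lemma 9). Draw $U$ uniformly from $[0,1]$, and given $U$, draw independent $Y_t\sim\mathrm{Bin}(d_t,U)$ for $t\ge2$. Each $Y_t$ is uniform on $\{0,\dots,d_t\}$, and $Y_1=d-\sum_{t\ge2}Y_t$ is uniform on $\{0,\dots,d\}$. So $r_t=j_t-Y_t$ defines a random point of $D$, and $r_t$ is uniform on a final segment of $\{0,\dots,j_t\}$.

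**Step 3: Comparing averages.** The function $\varphi_t(r)+sr$ has average $c_t(s)$ on $\{0,\dots,j_t\}$, and average at least $c_t(s)$ on every initial segment. So its average on a final segment is at most $c_t(s)$. Therefore

$$sk\le\mathbb E\sum_t\big(\varphi_t(r_t)+sr_t\big)\le\sum_tc_t(s).$$

A distribution with non-increasing probabilities is a mixture of uniform distributions on initial segments. Hence $\mathbb E[\varphi_t(X_t)+sX_t]\ge c_t(s)$. Summing, and using $\sum_t\mathbb EX_t=k$, gives $\sum_t\mathbb E\varphi_t(X_t)\ge0$. ∎

### Proof of Theorem 3

By Lemmas 2(iii) and 3(i), it suffices to couple a certificate within the budget $R$.

(a) Take the certificate constructed in the proof of Lemma 3(ii), and group the stages into classes with identical data. Averaging the distributions within each class gives another certificate, which we will couple.

Consider a class $Q$ with integer $k$, and put

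$$N_j=\sum_{t\in Q}\Pr(X_t=jR/k)\quad(1\le j\le k),\qquad\pi_Q=\frac1k\sum_jjN_j.$$

Then $\sum_Q\pi_Q=1$, because $\sum_t\mathbb EX_t=R$. By (8) and the assumption on $m$, we have $N_1\ge\dots\ge N_{k-1}$.

If $\pi_Q>0$, we construct a random partition of $k$ in which the expected number of parts equal to $j$ is $v_j=N_j/\pi_Q$. With probability $v_k\le1$, take the single part $k$. Otherwise, apply Lemma 4 to $M$ copies of the distribution that has probability $v_j/((1-v_k)M)$ at $j=1,\dots,k-1$ and the remaining probability at $0$. For large $M$ these probabilities are non-increasing, and the mean is $k/M$. The non-zero coordinates of the coupled vector form the partition.

The follower picks class $Q$ with probability $\pi_Q$ and draws its partition. It has at most $k\le|Q|$ parts. He assigns the parts, multiplied by $R/k$, to distinct uniformly random stages of $Q$, and he leaves all other stages alone. He always spends $R$, and each stage receives the averaged distribution of its class.

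(b) Take the certificate of Lemma 3(iii), measured in units of $R/k$. Its distributions have non-increasing probabilities on $\{0,\dots,k\}$, and their means sum to at most $k$. Add dummy $\{0,1\}$-valued variables with means at most $\frac12$ until the means sum to $k$. Apply Lemma 4 and discard the dummies. ∎

### Proof of Theorem 4

For large $T$ the game is sheltered. The mean of the distribution $\nu_i\propto m_ie^{-\theta b_i}$ on the points $b_i$ decreases strictly in $\theta$, from $p_n\sum_im_ib_i$ to $0$. Hence at $\theta=\theta^*$ we have $T\sum_i\nu_ib_i=R$. Moreover, $\theta^*$ converges to a positive finite limit, so all $\nu_i$ stay bounded away from zero.

(ii) Consider the equations $\sum_ik_i=T$ and $\sum_ik_ib_i=R$. They have an integer solution, because $b_1=0$ and $\gcd(b_2,\dots,b_n)=1$. The integer solutions form a translate of a fixed lattice of full rank in the real solution space.

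So the real solution $T\nu$ is a convex combination of integer solutions within a distance independent of $T$. For large $T$ these are non-negative. Draw one of them with the corresponding probability, and attack $k_i$ stages with $b_i$ resources each, in uniformly random order. This couples the certificate of Lemma 3(iii) with sum $R$.

(i) Let $f^*$ be the survival curve of a stage under $x^*$. Its destruction ratios are strictly decreasing. So $f^*$ is linear between consecutive $b_i$ and constant after $b_n$, with $f^*(b_i)=f^*(0)e^{-\theta^*b_i}$ and $\nu_i=m_if^*(b_i)$.

**Step 1: A nearly optimal attack on $x^*$ with frequencies close to $\nu$.** By Theorem 1, some optimal attack on $x^*$ spends an amount $\rho\in[0,b_n]$ on one stage and amounts from $\{b_1,\dots,b_n\}$ on the others. The total $S$ of the latter amounts lies in the additive group $\Gamma$ generated by the $b_i$. Since $R<Tb_n$, optimality implies that less than $b_n$ is left unspent. Thus $S-\sum_i\lfloor T\nu_i\rfloor b_i$ is an element of $\Gamma$ of absolute value at most $(n+2)b_n$.

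Fix $\delta>0$. The group $\Gamma$ is discrete or dense. In either case, a fixed finite subset of $\Gamma$ approximates every such element from below within $\delta$. Consequently there are integers $k_i=T\nu_i+O_\delta(1)$ with

$$\sum_ik_i=T-1,\qquad S-\delta\le\sum_ik_ib_i\le S,$$

where $k_1$ is used to meet the first equation. For large $T$ they are positive. Spend $b_i$ on each of $k_i$ stages, and $\rho$ on the remaining stage. This attack is feasible, and it holds $x^*$ to at most $e^{\theta^*\delta}\mathscr P(x^*)$.

**Step 2: The same attack on an optimal strategy.** The function $\ln\mathscr P(x)$ is a minimum of concave functions and is symmetric in the stages. So some optimal strategy uses the same allocation throughout. Let $f$ be its survival curve, and let $h_i=f(b_i)/f^*(b_i)$. Lemma 1(i) gives $\sum_i\nu_ih_i\le1$.

Since $f$ is convex and $f^*$ is linear between consecutive $b_i$, we have $f(\rho)/f^*(\rho)\le h_j$ for some $j$. Increase $k_j$ by one, so that $\sum_ik_i=T$. The AM–GM inequality and $\ln v\le v-1$ give

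$$\frac{V}{e^{\theta^*\delta}\mathscr P(x^*)}\le\prod_ih_i^{k_i}\le\prod_i\Big(\frac{k_i}{T\nu_i}\Big)^{k_i}\le\exp\sum_i\frac{(k_i-T\nu_i)^2}{T\nu_i}=1+O_\delta(1/T).$$

Let $T\to\infty$ and then $\delta\to0$. ∎

### Proof of Theorem 5

By (5) and concavity, $I$ always contains a maximizer of $\Phi$. The accuracy follows from the Lipschitz bound in the proof of Lemma 2, and the number of iterations is $O(\log(2+TH/\varepsilon))$.

For fixed $\theta$, the cost $C(g_{\theta,\sigma})$ is convex and piecewise linear in $\sigma$. Its breakpoints are $(e^{\theta(R-b_i)}-1)/(R-b_i)$ for $b_i<R$, and $1/(b_i-R)$ for $b_i>R$. Both lists are monotone in $i$, and the slope increases by $m_i|R-b_i|$ at the breakpoint of facility $i$. Merging and scanning the lists finds the smallest minimizer in linear time. ∎

### Proof of Theorem 6

(i) We reduce from PARTITION: given positive integers $w_1,\dots,w_T\le R$ with sum $2R$, where $R$ is an integer, decide whether some subset has sum $R$.

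Put $u_t=e^{w_t/R}$. For now, let stage $t$ have $p=(1+u_t,1)$ and $a=(w_t,\infty)$. If it sends a fraction $\xi$ to facility 1 and the rest to the shelter, then

$$f(0)f(w_t)=(1+u_t\xi)(1-\xi)\le\frac{(1+u_t)^2}{4u_t},$$

with equality at $\xi_t=(u_t-1)/(2u_t)$. Let $Z=e^{-1}\prod_t\frac{1+u_t}2$.

If a partition exists, the follower can destroy the first facilities on either side of it. The geometric mean of the two outcomes is at most $Z$, so $V\le Z$.

If none exists, let the leader use the fractions $\xi_t$. On $[0,w_t]$, the survival curve is $(1+u_t)/2$ times the chord of $e^{-r/R}$. An optimal attack as in Theorem 1 spends all of $R$ on first facilities, and exactly one of them is partly destroyed. That facility receives an integer amount $1\le r\le w_t-1$. There the chord exceeds $e^{-r/R}$ by at least $r(w_t-r)/(2eR^2)\ge1/(6R^2)$. Hence $V\ge Z(1+1/(6R^2))$.

Finally, let $\delta=1/(100TR^2)$. Round the rates to rationals with relative error at most $\delta$, and give each shelter the finite destruction quantity $R/\delta$. Every payoff changes by a factor between $(1-\delta)^{2T}$ and $(1+\delta)^T$. The two cases remain separated by a factor $1+\Omega(R^{-2})$, so polynomially many digits of $V$ and $Z$ distinguish them.

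(ii) Let $0<\varepsilon<1$, $n=\max_tn_t$ and $\delta=\varepsilon/T$. Restrict the leader to $x_{ti}\ge\delta/n$. By mixing with uniform allocations, she keeps at least the value $(1-\delta)^TV\ge(1-\varepsilon)V$. On the restricted set, each $\ln\mathscr P(\cdot,y)$ is concave, with partial derivatives in $[0,n/\delta]$. Also $f_{x_t}(R)\ge(\delta/n)\,p_{tn_t}(1-R/B_t)$, so the losses $\ln(f_{x_t}(0)/f_{x_t}(r))$ are polynomially bounded for $r\le R$.

Given $x$, we find a nearly optimal attack by rounding, as in Ibarra and Kim (1975). By Theorem 1, all stages but one may be assumed to lose a whole number of facilities, in the order of that theorem. Try each stage as the exception, and round the losses of the other stages down to multiples of $\varepsilon/T$. For each total rounded loss, dynamic programming finds the least budget that achieves it. Spend the remaining budget on the exceptional stage. The best feasible attack $y$ found in this way satisfies $\ln\mathscr P(x,y)\le\ln\mathscr P(x)+\varepsilon$.

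We now use the regret bound of Zinkevich (2003). For concave functions $F_1,\dots,F_S$ with gradient norms at most $G$, on a compact convex set of diameter $\Delta$, projected gradient ascent produces points $x^s$ with

$$\frac1S\sum_sF_s(x^s)\ge\max_x\frac1S\sum_sF_s(x)-O\big(\Delta G/\sqrt S\big),$$

even if $F_s$ depends on $x^s$. Take $F_s=\ln\mathscr P(\cdot,y^s)$, where $y^s$ is the attack found against $x^s$. After polynomially many steps the error term is at most $\varepsilon$. The iterate with the largest $F_s(x^s)$ then satisfies $\mathscr P(x^s)\ge(1-\varepsilon)e^{-2\varepsilon}V$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎
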